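\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\blacksquare$\medskip}

\title{Zero Leakage on the MIMO Wiretap Channel\\
with an Unknown Block-Varying Eavesdropper:\\
Degrees of Freedom and Capacity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the MIMO wiretap channel when the eavesdropper must learn exactly
nothing, at finite code length. She has $k$ antennas and may be noiseless. Her
channel matrix is arbitrary and unknown to the transmitter. It is only assumed
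constant over blocks of $T$ channel uses, whose boundaries are known. For a known
main channel of rank $r$, we prove that the zero-leakage capacity is positive if
and only if $k<\min(r,T)$, and that it then equals
$\min\{r-k,\,r(1-k/T)\}\log P+O(1)$ at power $P$. When $T\geq r$, and for every $T$
when $k=1$, we determine it for all main channels and all powers, to within a
constant that depends only on $r$. The degrees of freedom are the same under a peak
power constraint, and also under Rayleigh block fading known only at the receiver.
The signals are built from division algebras.
\end{abstract}

%
%
\section{Introduction}

Multiple antennas give a transmitter room to hide a message from an unintended
listener. Oggier and Hassibi \cite{OH} computed how much room there is, with the
stated goal of leaving the listener with no information at all. Their theorem
has two limitations. The transmitter has to know the channel of the listener,
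and the leaked information is not zero, but only small compared with the length
of the code. In this paper, we ask what remains possible when both limitations
are removed and the channel of the listener is moreover allowed to change
during the transmission.

\subsection{Vanishing leakage and zero leakage}

A transmitter (Alice) encodes a uniform message $W$, using private randomness.
The legitimate receiver (Bob) observes $Y$ and the eavesdropper (Eve) observes
$Z$. Alice and Bob share no key. Following Wyner \cite{Wyner}, one usually asks
that $I(W;Z)$ divided by the code length tend to zero (weak secrecy), or that
$I(W;Z)$ itself tend to zero (strong secrecy). We use instead the original
requirement of Shannon \cite{Shannon}.

\begin{definition}
A code has {\em zero leakage} if $I(W;Z)=0$ for every admissible channel of Eve.
The {\em zero-leakage capacity} $C_0$ is the supremum of the rates of sequences
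of zero-leakage codes whose error probability at Bob tends to zero.
\end{definition}

With such a code, $Z$ has the same law for all messages. The guarantee thus holds
for any distribution of the message and any number of uses of the code.

\subsection{Previous work}

For known channel matrices, the weak secrecy capacity of the MIMO wiretap channel
was found by Oggier and Hassibi \cite{OH}, Khisti and Wornell \cite{KW}, and Liu
and Shamai \cite{LS}. Zero leakage is available in that setting by transmitting
in the null space of Eve's matrix, which must then be known exactly. Hero
\cite{Hero} obtained zero leakage in another way, from signals with a fixed Gram
matrix, when Eve does not know her own channel.

The closest model to ours is that of He and Yener \cite{HY}, where only the number
$k$ of Eve's antennas is known. They proved that a main channel of full rank $r$
has $(r-k)^+$ degrees of freedom under strong secrecy, even if Eve is noiseless and
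her matrix changes at every channel use. Liu et al.\ \cite{Liu} found the secure
degrees of freedom under Rayleigh block fading known to nobody, for long enough
blocks. Lattice codes for MIMO wiretap channels were studied by Belfiore and Oggier
\cite{BO}. Luzzi, Vehkalahti and Ling \cite{LVL} obtained almost universal codes
with strong secrecy from division algebras, through the minimum determinant of the
dual lattice. None of these codes is claimed to have zero leakage.

Two other lines of work do achieve exact independence, and we borrow from both.
Vatedka, Kashyap and Thangaraj \cite{VKT} hide two messages from a relay that
observes the sum of two signals. They shape lattice cosets with a density whose
characteristic function has compact support. Over finite fields, Silva and
Kschischang \cite{SK} use rank-metric codes to hide a message from any $k$ linear
combinations of $r$ packets, and show that the rate $r-k$ requires packets of length
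at least $r$. Our results form a Gaussian counterpart of theirs. One difficulty is
that the linear spaces of matrices used over finite fields have in general no real
or complex analogue \cite{ALP}. Another is that ranks must be replaced by singular
values, at a different scale for each eigenmode of the main channel.

\subsection{The MIMO wiretap channel with a block-varying eavesdropper}

Alice, Bob and Eve have respectively $n$, $n_M$ and $k\geq 1$ antennas. A code
spans $N$ blocks of $T$ channel uses, and
\begin{eqnarray*}
Y_\nu &=& HX_\nu+V_{M,\nu},\\
Z_\nu &=& G_\nu X_\nu+V_{E,\nu},\qquad \nu=1,\ldots,N,
\end{eqnarray*}
where $X_\nu\in\CC^{n\times T}$. We write $\ip{A}{B}=\mathrm{Re}\,\Tr(A^*B)$. For a
matrix $A$, we denote by $\|A\|$ its Frobenius norm, by $A^{(i)}$ its $i$th row, and
by $s_1(A)\geq s_2(A)\geq\cdots$ its singular values. Logarithms are natural, and
rates are per channel use. Our assumptions are as follows.
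\begin{itemize}
\item The inputs satisfy $\sum_\nu\EE\|X_\nu\|^2\leq NTP$, with $P>0$.
\item The matrix $H$ is fixed and known to everyone. It has rank $r$ and nonzero
singular values $\sigma_1\geq\cdots\geq\sigma_r$.
\item Every sequence $G_1,\ldots,G_N$ of $k\times n$ matrices is admissible. Eve
knows it, while Alice and Bob only know $k$ and the block boundaries.
\item The noises have independent $\mathcal{CN}(0,1)$ entries. By Lemma
\ref{lem:fourier} below, nothing changes if $V_{E,\nu}=0$.
\end{itemize}

Set $\alpha_i=\log(1+P\sigma_i^2)$ and
$F(\lambda)=\sum_{i=1}^r\min(\alpha_i,\lambda)$, and define
\begin{eqnarray}
L&=&\max_{\lambda\geq 0}\ \min\Big\{F(\lambda)-k\lambda,\
\Big(1-\frac kT\Big)F(\lambda)\Big\},\label{eq:L}\\
U&=&\min_{a\in\{0,\ldots,k\}}\Big(1-\frac{k-a}{T}\Big)\sum_{i>a}\alpha_i.
\label{eq:U}
\end{eqnarray}

\begin{theor}\label{th:main}
If $k\geq\min(r,T)$, then $C_0=0$. If $k<\min(r,T)$, then $C_0>0$ and
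\[
L-\gamma\leq C_0\leq U+\gamma,
\]
where the constant $\gamma$ depends only on $r$. In this case, the following also hold.
\begin{enumerate}
\item If $T\geq r$, then for all $H$ and $P$,
\[
\Big|\,C_0-\sum_{i>k}\alpha_i\,\Big|\leq\gamma.
\]
\item If $k=1$, then for all $T\geq 2$, $H$ and $P$,
\[
\Big|\,C_0-\min\Big\{\sum_{i\geq 2}\alpha_i,\
\Big(1-\frac1T\Big)\sum_{i\geq 1}\alpha_i\Big\}\Big|\leq\gamma.
\]
\item For fixed $k$, $T$ and $H$, we have $C_0=d\log P+O(1)$ as $P\to\infty$, where
\begin{equation}\label{eq:d}
d=\min\Big\{r-k,\ r\Big(1-\frac kT\Big)\Big\}=r-\frac{k\max(r,T)}{T}.
\end{equation}
\end{enumerate}
\end{theor}

To interpret this, consider a fixed and known Eve who receives the $k$ strongest
eigenmodes exactly as well as Bob does. By the formula of \cite{OH,KW}, the weak
secrecy capacity against her is at most $\sum_{i>k}\alpha_i$. Thus for $T\geq r$,
zero leakage against all block-varying eavesdroppers costs at most a constant more
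than weak secrecy against this single one. For $T<r$, zero leakage costs degrees
of freedom, since $d$ is then smaller than the value $r-k$ of \cite{HY}.

The lower bound is proved in Section \ref{sec:achiev}, and the upper bound in
Section \ref{sec:conv}. Section \ref{sec:ext} extends the third statement to
bounded signals and to fading main channels.

%
%
\section{On the Achievability}\label{sec:achiev}

Both directions of the proof rest on the following criterion.

\begin{lemma}\label{lem:fourier}
A code has zero leakage if and only if
\[
\varphi_w(\xi_1,\ldots,\xi_N)=
\EE\Big[\exp\Big({\rm i}\sum_\nu\ip{\xi_\nu}{X_\nu}\Big)\,\Big|\,W=w\Big]
\]
does not depend on $w$ whenever all the $\xi_\nu\in\CC^{n\times T}$ have rank at
most $k$. The same is true if Eve is noiseless.
\end{lemma}
\begin{proof}
Given $W=w$, the characteristic function of $(Z_\nu)_\nu$ at $(\Xi_\nu)_\nu$ is
$\varphi_w(G_1^*\Xi_1,\ldots,G_N^*\Xi_N)$ times that of the noise, and the latter
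never vanishes. The products $G^*\Xi$, with $G\in\CC^{k\times n}$ and
$\Xi\in\CC^{k\times T}$, are exactly the matrices of rank at most $k$.
\end{proof}

The criterion and the power are unchanged when each $X_\nu$ is multiplied on the
left by a unitary matrix. By the singular value decomposition, we may therefore
assume that in each block Bob observes
\begin{equation}\label{eq:diag}
Y^{(i)}=\sigma_iX^{(i)}+V_M^{(i)},\qquad i=1,\ldots,r.
\end{equation}
In this section Alice sets the other rows to zero, and $k<\min(r,T)$. Our goal
is the following statement.

\begin{theor}\label{th:ach}
We have $C_0\geq L-\gamma$, where $\gamma$ depends only on $r$.
\end{theor}

The proof has three steps. We first define a modulation on a single block, which
carries information in the phases of finitely many frequencies. It leaks nothing
if the small integer combinations of these frequencies stay away from the matrices
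of rank at most $k$ (subsection \ref{sec:mod}). We then obtain such frequencies
from division algebras, for eigenmodes of equal strength (subsection
\ref{sec:alg}). Finally, we stack several of these families to fit unequal
eigenmodes, and compute the rate (subsection \ref{sec:layers}).

\subsection{A modulation that $k$ antennas cannot see}\label{sec:mod}

A {\em family} consists of matrices $\omega_1,\ldots,\omega_D\in\CC^{r\times T}$
and positive integers $Q_1,\ldots,Q_D$. Its {\em box} is the set of $z\in\ZZ^D$
with $|z_j|\leq Q_j$ for all $j$. We write $\omega(z)=\sum_jz_j\omega_j$.

\begin{definition}
A family is {\em separated} if $\|\omega(z)+\xi\|\geq 1/2$ for every nonzero $z$
in its box and every $\xi$ of rank at most $k$.
\end{definition}

Write $\hat f(\xi)=\int f(x)e^{{\rm i}\ip{\xi}{x}}dx$. As in \cite{VKT}, we shape
the signal with a band-limited density. Take a nonzero smooth function $\psi$ on
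$\CC^{r\times T}$ supported in the ball of radius $1/8$, and let $g$ be the
probability density proportional to $|\hat\psi|^2$. Then $\hat g(\xi)=0$ for
$\|\xi\|>1/4$, and $\mu=\int\|x\|^2g(x)dx$ is finite.

Let $\TT=\mathbb{R}/2\pi\ZZ$, and let $K_Q$ be the nonnegative trigonometric
polynomial of degree $Q$ and mean one given by Lemma \ref{lem:kernel} in the
Appendix. For $\theta\in\TT^D$, set
\begin{equation}\label{eq:f}
f_\theta(x)=g(x)\prod_{j=1}^DK_{Q_j}\big(\ip{\omega_j}{x}-\theta_j\big).
\end{equation}

\begin{prop}\label{prop:mod}
If the family is separated, then each $f_\theta$ is a probability density with
second moment $\mu$, and $\hat f_\theta(\xi)=\hat g(\xi)$ for all $\xi$ of rank at
most $k$.
\end{prop}
\begin{proof}
Expanding the product in (\ref{eq:f}) gives
\begin{equation}\label{eq:fhat}
\hat f_\theta(\xi)=\sum_{z}c_z\,e^{-{\rm i}z\cdot\theta}\,\hat g(\xi+\omega(z)),
\end{equation}
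where $z$ runs over the box, $c_0=1$, and $c_z=c_{-z}\in[-1,1]$. If $\xi$ has rank
at most $k$, all terms with $z\neq 0$ vanish by separation. They also vanish if
$\|\xi\|<1/4$, since $\|\omega(z)\|\geq 1/2$. Now $f_\theta$ is nonnegative and
bounded by a multiple of $g$, and $\hat f_\theta=\hat g$ near the origin. Hence
$f_\theta$ and $g$ have the same mass and the same second moment.
\end{proof}

To send the symbol $\theta$, Alice draws $x$ from $f_\theta$ and transmits
\begin{equation}\label{eq:X}
X=\sqrt{TP/\mu}\;x.
\end{equation}
She maps her message to symbols $\theta^1,\ldots,\theta^N$ with any outer code, and
draws the blocks independently given these symbols. By Proposition \ref{prop:mod}
and Lemma \ref{lem:fourier}, the resulting code meets the power constraint and has
zero leakage. The coding theorem for the memoryless channel from $\theta$ to $Y$
then gives
\begin{equation}\label{eq:outer}
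C_0\geq\frac1T\,I(\Theta;Y),\qquad\Theta\mbox{ uniform on }\TT^D.
\end{equation}
Note that the leakage remains zero if Eve chooses $G_\nu$ from her past
observations. Indeed, given the past and the message, $G_\nu x$ has the law that
it would have if $x$ were drawn from $g$.

The pair $(\Theta,x)$ has density $(2\pi)^{-D}f_\theta(x)$. Define the phase errors
$e_j\in(-\pi,\pi]$ by $e_j\equiv\ip{\omega_j}{x}-\Theta_j$ modulo $2\pi$. By
(\ref{eq:f}), the matrix $x$ has density $g$, and $e_j$ has density $K_{Q_j}/2\pi$.
Lemma \ref{lem:kernel} yields
\begin{equation}\label{eq:e}
\EE\,e_j^2\leq 25/Q_j^2.
\end{equation}
Bob will thus learn about $\sum_j\log Q_j$ nats per block, as long as the
frequencies are low enough for him to resolve.

\subsection{Frequencies from division algebras}\label{sec:alg}

We use the existence of space-time lattices with non-vanishing determinant, proved
for all sizes by Elia et al.\ \cite{Elia} (see also \cite{ORBV}). For every
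$b\geq1$ there are $B_1,\ldots,B_{2b^2}\in\CC^{b\times b}$ such that
\begin{equation}\label{eq:nvd}
\Big|\det\sum_jz_jB_j\Big|\geq 1\quad\mbox{for all nonzero }z\in\ZZ^{2b^2}.
\end{equation}
These matrices represent a $\ZZ$-basis of an order in a cyclic division algebra of
degree $b$ over $\mathbb{Q}({\rm i})$, so that the determinant is a nonzero
Gaussian integer. The passage from determinants to singular values of submatrices,
used below, is standard in space-time coding \cite{Elia}.

\begin{prop}\label{prop:layer}
There is a constant $A\geq1$, depending only on $r$ and $T$, with the following
property. For every integer $q$ with $k<q\leq r$ and every real $t\geq0$, there are
an integer $Q$ with $1\leq Q\leq 2e^{t/2}$ and $D=2\max(q,T)^2$ matrices
$\eta_j\in\CC^{q\times T}$ such that
\begin{enumerate}
\item $s_{k+1}(\sum_jz_j\eta_j)\geq1$ for all nonzero $z\in\ZZ^D$ with $|z_j|\leq Q$,
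\item $Q\sum_j\|\eta_j\|\leq Ae^{t/2}$,
\item $D\log Q\geq\big(qT-k\max(q,T)\big)\,t$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $b=\max(q,T)$ and $m=\min(q,T)$, so that $m>k$. Take the $B_j$ of
(\ref{eq:nvd}), set $\beta=\sum_j\|B_j\|\geq1$, and choose
\[
Q=\big\lceil e^{t(m-k)/(2b)}\big\rceil .
\]
Then $D\log Q\geq b(m-k)t=(qT-kb)t$, which is the third claim.

For a $b\times b$ matrix $B$, let $B'$ be its upper left $q\times T$ corner. It
consists of $m$ full rows or of $m$ full columns of $B$. Let $B=\sum_jz_jB_j$ with
$z\neq0$ and $|z_j|\leq Q$, so that $\|B\|\leq\beta Q$. The inequalities of Fischer
and Hadamard give
\[
1\leq|\det B|\leq(\beta Q)^{b-m}\prod_{i=1}^ms_i(B')
\leq(\beta Q)^{b-m+k}\,s_{k+1}(B')^{m-k}.
\]
Hence $s_{k+1}(B')\geq(\beta Q)^{1-b/(m-k)}$, and the first claim holds for
\[
\eta_j=(\beta Q)^{b/(m-k)-1}B_j'.
\]
Finally, $Q\sum_j\|\eta_j\|\leq(\beta Q)^{b/(m-k)}\leq(2\beta)^be^{t/2}$. We take for
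$A$ the largest value of $(2\beta)^b$ over $q\leq r$.
\end{proof}

One could avoid number theory if $\CC^{r\times T}$ had a real subspace of dimension
$2Td$ containing no nonzero matrix of rank at most $k$, by taking a lattice in that
subspace. The Alamouti matrices form such a subspace for $r=T=2$ and $k=1$. For
$r=T=3$ and $k=2$, however, six dimensions would be needed, and at most two are
available \cite{ALP}.

\subsection{Layering over unequal eigenmodes}\label{sec:layers}

Think of eigenmode $i$ as a job of duration at most $\alpha_i$. By Proposition
\ref{prop:layer}, running $q$ jobs together for a time $t$ earns
$(qT-k\max(q,T))t$ nats. Since scaling a row does not change the rank, a job can
be interrupted and resumed later. We schedule the jobs by the wrap-around rule of
McNaughton \cite{McN}.

\begin{prop}\label{prop:stack}
For every $\lambda>0$ there is a separated family such that
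\begin{eqnarray}
\sum_j\log Q_j&\geq&TF(\lambda)-k\max\{F(\lambda),T\lambda\},\label{eq:size}\\
\sum_jQ_j\|\omega_j^{(i)}\|&\leq&A'e^{\alpha_i/2},\qquad i=1,\ldots,r.\label{eq:rows}
\end{eqnarray}
Both $D$ and $A'$ are bounded in terms of $r$ and $T$ only.
\end{prop}
\begin{proof}
\begin{enumerate}
\item {\bf The layers.}
Write $F=F(\lambda)$. Partition $[0,F)$ into consecutive half-open intervals
$J_1,\ldots,J_r$ of lengths $\min(\alpha_i,\lambda)$, and reduce them modulo
$\lambda$. No interval overlaps itself, and each point of $[0,\lambda)$ is covered
by $\lfloor F/\lambda\rfloor$ or $\lceil F/\lambda\rceil$ of them. The reduced
endpoints cut $[0,\lambda)$ into $p\leq r+1$ pieces, which we call layers. Layer
$\ell$ has length $t_\ell$, and is covered by the $J_i$ with $i$ in some set
$S_\ell$. Thus
\[
\sum_{\ell:\,i\in S_\ell}t_\ell=\min(\alpha_i,\lambda),\qquad
\sum_\ell t_\ell|S_\ell|=F.
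\]
Since $T$ is an integer, all $|S_\ell|$ are at most $T$ if $F\leq T\lambda$, and
all are at least $T$ otherwise. Therefore
$\sum_\ell t_\ell\max(|S_\ell|,T)=\max(F,T\lambda)$.

\item {\bf The family.}
For $1\leq\ell\leq p+1$, define the weights
\[
w_{i,\ell}=\prod_{\ell'<\ell:\ i\in S_{\ell'}}4rA\,e^{t_{\ell'}/2}\ \geq 1.
\]
For each layer with $|S_\ell|>k$, apply Proposition \ref{prop:layer} with
$q=|S_\ell|$ and $t=t_\ell$. Place each resulting $\eta_j$ in the rows $S_\ell$ of
an otherwise zero $r\times T$ matrix, multiply row $i$ by $w_{i,\ell}$, and attach
to it the integer $Q$ of that layer. Our family is the union of these over all
layers. The omitted layers have $|S_\ell|T-k\max(|S_\ell|,T)\leq0$, so
(\ref{eq:size}) follows from the first step.

\item {\bf The size of the rows.}
A layer $\ell'$ contributes nothing to $\sum_jQ_j\|\omega_j^{(i)}\|$ unless
$i\in S_{\ell'}$, in which case it contributes at most
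$w_{i,\ell'}Ae^{t_{\ell'}/2}=w_{i,\ell'+1}/(4r)$. Along the layers that contain $i$,
these bounds at least double at each step. Hence
\begin{equation}\label{eq:geom}
\sum_{j\ {\rm in\ layers}\ \ell'<\ell}Q_j\|\omega_j^{(i)}\|\leq\frac{w_{i,\ell}}{2r}.
\end{equation}
Taking $\ell=p+1$ gives (\ref{eq:rows}) with $A'=(4rA)^{r+1}$.

\item {\bf Separation.}
Let $z\neq0$ be in the box, and let $\|E\|<1/2$. We must show that $\omega(z)+E$ has
rank larger than $k$. Let $\ell$ be the last layer on which $z$ is nonzero. Keep
only the rows $i\in S_\ell$ of $\omega(z)+E$, and divide row $i$ by $w_{i,\ell}$.
This does not increase the rank. Layer $\ell$ now contributes a matrix whose
$(k+1)$th singular value is at least $1$. By (\ref{eq:geom}), the earlier layers
contribute a matrix of norm at most $\sqrt r/(2r)\leq1/2$, and $E$ contributes one
of norm less than $1/2$. The $(k+1)$th singular value of the sum is thus positive.
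\end{enumerate}
\end{proof}

We can now prove Theorem \ref{th:ach}. Fix $\lambda>0$ and use the modulation
(\ref{eq:X}) with the family of Proposition \ref{prop:stack}. Bob estimates $x$ by
\[
\tilde x^{(i)}=\frac{Y^{(i)}}{\sigma_i\sqrt{TP/\mu}}\ \mbox{ if }P\sigma_i^2\geq1,
\qquad \tilde x^{(i)}=0\ \mbox{ otherwise}.
\]
The mean square error in row $i$ is $\mu/(P\sigma_i^2)$ in the first case and at
most $\mu$ in the second. It is thus always at most $2\mu e^{-\alpha_i}$. By the
triangle inequality and (\ref{eq:rows}),
\[
\big(\EE\ip{\omega_j}{x-\tilde x}^2\big)^{1/2}
\leq\sum_i\|\omega_j^{(i)}\|\sqrt{2\mu}\,e^{-\alpha_i/2}
\leq\frac{rA'\sqrt{2\mu}}{Q_j}.
\]
Together with (\ref{eq:e}), this allows us to apply Lemma \ref{lem:phase} of the
Appendix with $\kappa=5+rA'\sqrt{2\mu}$. From (\ref{eq:outer}) and (\ref{eq:size}),
\[
C_0\geq F(\lambda)-\frac kT\max\{F(\lambda),T\lambda\}-\frac DT\log\kappa.
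\]
Optimizing over $\lambda$ gives $C_0\geq L-\gamma(r,T)$ for some constant
$\gamma(r,T)$.

It remains to remove the dependence on $T$. If $T\geq r$, then
$F(\lambda)\leq T\lambda$, so that $L=\max_\lambda(F(\lambda)-k\lambda)$ does not
depend on $T$. If $T\geq2r$, we cut each block into pieces of lengths between $r$
and $2r-1$ and modulate the pieces independently. Eve's matrix is constant on each
piece, and the mutual informations add. The largest $\gamma(r,T)$ with $T<2r$
therefore works for all $T$. This proves Theorem \ref{th:ach}.

%
%
\section{Proof of the Converse}\label{sec:conv}

The condition in Lemma \ref{lem:fourier} treats rows and columns alike. A code
which leaks nothing to $k$ antennas thus also leaks nothing to an observer who
sees {\em all} the transmit antennas during $k$ channel uses of each block. We
first derive the upper bound from a mixture of these two observers, and then
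compare it with the lower bound.

\subsection{Exchanging antennas for time}

\begin{prop}\label{prop:conv}
If $k\geq\min(r,T)$, then $C_0=0$. Otherwise $C_0\leq U+r$.
\end{prop}
\begin{proof}
Consider a zero-leakage code for the channel (\ref{eq:diag}). Let $\Omega$ be a set
of positions in an $r\times T$ array, such that every matrix supported on $\Omega$
has rank at most $k$. Denote by $X_\Omega$ and $Y_\Omega$ the entries in these
positions, collected over all $N$ blocks. By Lemma \ref{lem:fourier}, the
characteristic function of $X_\Omega$ given $W=w$ does not depend on $w$. Hence
$X_\Omega$ is independent of $W$, and so is $Y_\Omega$. It follows that
\begin{equation}\label{eq:omega}
I(W;Y)=I(W;Y_{\Omega^c}|Y_\Omega)\leq h(Y_{\Omega^c})-h(V_{M,\Omega^c})
\leq\sum_\nu\sum_{(i,j)\notin\Omega}\log\big(1+\sigma_i^2\,\EE|X_{\nu,ij}|^2\big).
\end{equation}
If $k\geq\min(r,T)$, we can take for $\Omega$ the whole array. Then $I(W;Y)=0$, and
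$C_0=0$ by Fano's inequality.

Otherwise, fix $a\in\{0,\ldots,k\}$ and let $\Omega$ be the union of the first $a$
rows and the first $k-a$ columns. The same sets appear in the bound of Etzion and
Silberstein \cite{ES} on rank-metric codes. Put $\tau=1-(k-a)/T\in(0,1]$. Each row
$i>a$ has $NT\tau$ entries outside $\Omega$, with total energy at most $NTP$. By
(\ref{eq:omega}) and concavity,
\[
\frac{I(W;Y)}{NT}\leq\tau\sum_{i>a}\log\Big(1+\frac{P\sigma_i^2}{\tau}\Big)
\leq\tau\sum_{i>a}\alpha_i+r\tau\log\frac1\tau.
\]
We conclude by Fano's inequality, since $\tau\log(1/\tau)\leq1$.
\end{proof}

\subsection{When the two bounds meet}

Assume $k<\min(r,T)$, and enlarge $\gamma$ so that $\gamma\geq r$. We have shown
that $L-\gamma\leq C_0\leq U+\gamma$. The three numbered statements of Theorem
\ref{th:main} follow by choosing $\lambda$ and $a$.
\begin{enumerate}
\item Let $T\geq r$. Since $F(\lambda)\leq T\lambda$, the minimum in (\ref{eq:L})
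is its first term, and $\lambda=\alpha_k$ gives $L\geq\sum_{i>k}\alpha_i$. The
choice $a=k$ gives $U\leq\sum_{i>k}\alpha_i$.
\item Let $k=1$. The choice $\lambda=\alpha_1$ gives
\[
L\geq\min\Big\{\sum_{i\geq2}\alpha_i,\ \Big(1-\frac1T\Big)\sum_{i\geq1}\alpha_i\Big\}=U.
\]
\item In general, $\lambda=\alpha_r$ gives $L\geq d\alpha_r$, and $a\in\{0,k\}$
gives $U\leq d\alpha_1$. For fixed $H$, both $\alpha_1$ and $\alpha_r$ equal
$\log P+O(1)$.
\end{enumerate}
Finally, since $d>0$, the capacity is positive at some power $P_1$. At a smaller
power $P$, Alice transmits in a fraction $P/P_1$ of the blocks, so that $C_0>0$
again. The proof of Theorem \ref{th:main} is complete.

%
%
\section{Bounded Signals and Fading}\label{sec:ext}

\subsection{Peak power constraint}

A band-limited density cannot have compact support, so the signals used so far are
unbounded. We now show that unbounded signals are not needed to reach the optimal
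degrees of freedom.

\begin{theor}\label{th:peak}
Fix $H$, and let $k<\min(r,T)$. If every transmitted column must have squared norm
at most $P$, then the zero-leakage capacity is $d\log P+o(\log P)$, with $d$ as in
(\ref{eq:d}).
\end{theor}
\begin{proof}
The upper bound follows from Theorem \ref{th:main}. For the lower bound, fix
$0<\epsilon<1/2$ and let $P$ be large. Implied constants may depend on everything
except $P$, $z$ and $\theta$. Apply Proposition \ref{prop:layer} with $q=r$ and
$t=(1-2\epsilon)\log P$, and set $\Delta=P^\epsilon$ and $\omega_j=\Delta\eta_j$.
For all nonzero $z$ in the box,
\[
s_{k+1}(\omega(z))\geq\Delta,\qquad Q\|\omega_j\|\leq A\sqrt P,\qquad
D\log Q\geq(1-2\epsilon)Td\log P.
\]
Now let $g$ be a smooth probability density supported in the unit ball, and define
$f_\theta$ by (\ref{eq:f}). Formula (\ref{eq:fhat}) still holds, but its terms with
$z\neq0$ no longer vanish on matrices of rank at most $k$. We cancel them with a
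differential operator, which does not enlarge the support.

Let $M(\xi)$ be the sum of the squared moduli of the minors of order $k+1$ of $\xi$.
It is an even polynomial of degree $2k+2$ in the real coordinates of $\xi$, and it
vanishes exactly in rank at most $k$. By the Cauchy--Binet formula, it is the
$(k+1)$th elementary symmetric function of the $s_i(\xi)^2$.

Let $\omega=\omega(z)$ with $z\neq0$. If $\|\zeta\|\leq\Delta$, then
$s_i(\omega-\zeta)\leq2s_i(\omega)$ for $i\leq k+1$, and hence
$0\leq M(\omega-\zeta)\leq2^r4^{k+1}M(\omega)$. The polynomial
$\zeta\mapsto M(\omega-\Delta\zeta)/M(\omega)$ is thus bounded on the unit ball, so
its coefficients are $O(1)$. Consequently
\[
R_z(\zeta)=1-\frac{M(\omega(z)-\zeta)}{M(\omega(z))}
\]
has no constant term, and all its coefficients are $O(1/\Delta)$. For a positive
integer $J$, define
\[
\rho_\theta(x)=\sum_{z\neq0}c_z\,e^{{\rm i}\ip{\omega(z)}{x}-{\rm i}z\cdot\theta}\,
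\big(R_z({\rm i}\nabla)^Jg\big)(x).
\]
This function is supported in the unit ball. It is real, because
$R_{-z}(\zeta)=R_z(-\zeta)$ makes the terms $z$ and $-z$ conjugate. Its transform is
\[
\hat\rho_\theta(\xi)=\sum_{z\neq0}c_z\,e^{-{\rm i}z\cdot\theta}\,
R_z(\xi+\omega(z))^J\,\hat g(\xi+\omega(z)).
\]
If $\xi$ has rank at most $k$, then $R_z(\xi+\omega(z))=1$, and (\ref{eq:fhat}) gives
$\hat f_\theta(\xi)-\hat\rho_\theta(\xi)=\hat g(\xi)$.

The sum defining $\rho_\theta$ has at most $(2Q+1)^D=O(P^{D/2})$ terms, each
uniformly $O(P^{-\epsilon J})$. Fix $J$ with $\epsilon J>D/2+1$. For large $P$ we
then have $|\rho_\theta|\leq u/P$, where $u$ is the uniform density on the unit
ball. Therefore
\[
p_\theta=\frac{f_\theta-\rho_\theta+u/P}{1+1/P}\ \geq\ \frac{f_\theta}{1+1/P}\ \geq\ 0.
\]
In rank at most $k$, the transform of $p_\theta$ is $(\hat g+\hat u/P)/(1+1/P)$,
which does not depend on $\theta$ and equals $1$ at the origin. Alice draws $x$ from
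the probability density $p_\theta$ and sends $X=\sqrt P\,x$. This meets the peak
constraint and has zero leakage.

For uniform $\Theta$, the law of $(\Theta,x)$ is a mixture of the probability
density $(2\pi)^{-D}f_\theta(x)$ and of another law, whose weight is at most $1/P$.
The bound (\ref{eq:e}) holds under the first component. Since $Q^2\leq4P$, we get
$\EE\,e_j^2\leq25/Q^2+\pi^2/P=O(Q^{-2})$. With
$\tilde x^{(i)}=Y^{(i)}/(\sigma_i\sqrt P)$, we also have
$\EE\ip{\omega_j}{x-\tilde x}^2=O(\|\omega_j\|^2/P)=O(Q^{-2})$. By Lemma
\ref{lem:phase} and outer coding as in (\ref{eq:outer}), the rate
$(1-2\epsilon)d\log P-O(1)$ is achievable. Since $\epsilon$ is arbitrary, the
theorem follows.
\end{proof}

\subsection{Fading main channel}

We return to the average power constraint. Replace $H$ by independent matrices
$H_\nu$, one per block, with independent $\mathcal{CN}(0,1)$ entries. They are
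unknown to Alice.

\begin{cor}
Let $r=\min(n,n_M)$ and $k<\min(r,T)$.
\begin{enumerate}
\item If Bob knows the $H_\nu$, then $C_0=d\log P+O(1)$, with $d$ as in (\ref{eq:d}).
\item If Bob does not know them and $T\geq2r$, then
$C_0=(r-k)(1-r/T)\log P+o(\log P)$.
\end{enumerate}
\end{cor}
\begin{proof}
\begin{enumerate}
\item For the converse, condition on all the $H_\nu$, which are independent of the
message and of the inputs, and diagonalize each block separately. Then
(\ref{eq:omega}) applies, with singular values depending on $\nu$. For the better of
$a=0$ and $a=k$, it has $Td$ terms per block, each at most
$\log(1+\|H_\nu\|^2\EE\|X_\nu\|^2)$. Jensen's inequality gives
$C_0\leq d\log(1+nn_MTP)$.

For the achievability, Alice uses $r$ antennas and the modulation (\ref{eq:X}), with
the separated family of Proposition \ref{prop:layer} for $q=r$ and $t=\log P$. Let
$H'$ be the corresponding $n_M\times r$ channel matrix. Bob applies its
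pseudo-inverse, and his estimate of $x$ has mean square error
$O(s_r(H')^{-2}/P)$ given $H'$. Lemma \ref{lem:phase} thus applies given $H'$, with
$\kappa=O(1+1/s_r(H'))$. We conclude since $\EE\log(1+1/s_r(H'))<\infty$.

\item Alice sends the pilot $\sqrt P\,{\bf I}_r$ in the first $r$ channel uses of
each block. In the other $T-r\geq r$ uses, she applies the scheme above for that
block length. The pilot does not depend on the message, so the leakage is zero.
Bob's minimum mean square estimate $\tilde H$ of $H'$ has independent Gaussian
entries of variance $P/(1+P)$. The error $H'-\tilde H$ is independent of it, with
entries of variance $1/(1+P)$. Given $\tilde H$, the effective noise
$(H'-\tilde H)X+V_M$ therefore has bounded second moment. The previous argument
applies with $\tilde H$ in place of $H'$, and gives $(r-k)(T-r)\log P-O(1)$ nats
per block.

For the converse, a zero-leakage code is in particular secure against a Rayleigh
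block fading Eve with $k$ antennas who does not know her channel. For $T\geq2r$, the
secure degrees of freedom against such an Eve are $(r-k)(1-r/T)$, by the main theorem
of \cite{Liu}.
\end{enumerate}
\end{proof}

%
%
\section{Conclusion}

We have shown that Shannon's notion of perfect secrecy can be met on a MIMO channel
without a key and without knowing the eavesdropper's matrix. This is possible
exactly when her number of antennas is smaller than both the rank of the main
channel and the length of the blocks over which her matrix is constant. We found
the degrees of freedom in all cases, and the capacity to within a constant depending
only on $r$ when $T\geq r$ or $k=1$.

We have not found the exact capacity, and we have not tried to make $\gamma$ small.
For $2\leq k<T<r$, the difference $U-L$ can be large when the singular values of $H$
are widely spread, and we do not know whether either bound is tight there. Our
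codes also need the block boundaries to be known.

%
%
\section*{Appendix}

The first lemma describes the classical Fej\'er--Korovkin kernel.

\begin{lemma}\label{lem:kernel}
For each integer $Q\geq1$ there is an even trigonometric polynomial $K_Q\geq0$ of
degree $Q$, with constant coefficient $1$ and all coefficients in $[-1,1]$, such that
\[
\frac1{2\pi}\int_{-\pi}^\pi y^2K_Q(y)\,dy\leq\frac{25}{Q^2}.
\]
\end{lemma}
\begin{proof}
Let $\phi=\pi/(Q+2)$ and $a_l=\sin((l+1)\phi)$, and set
\[
K_Q(y)=\Big|\sum_{l=0}^Qa_le^{{\rm i}ly}\Big|^2\Big/\sum_{l=0}^Qa_l^2.
\]
It is even, nonnegative and of mean one, which bounds its coefficients. We have
$a_{-1}=a_{Q+1}=0$ and $a_{l-1}+a_{l+1}=2a_l\cos\phi$. The mean of $K_Q(y)\cos y$ is
thus $\sum_la_la_{l+1}/\sum_la_l^2=\cos\phi$. Since
$y^2\leq\frac{\pi^2}{2}(1-\cos y)$ on $[-\pi,\pi]$, the quantity to be bounded is at
most $\pi^2\phi^2/4\leq25/Q^2$.
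\end{proof}

\begin{lemma}\label{lem:phase}
Let $\Theta$ be uniform on $\TT^D$, let $x$ be a random matrix, and let $\tilde x$ be
a function of an observation $Y$. Define $e_j\in(-\pi,\pi]$ by
$e_j\equiv\ip{\omega_j}{x}-\Theta_j$ modulo $2\pi$. If
\[
\big(\EE\,e_j^2\big)^{1/2}+\big(\EE\ip{\omega_j}{x-\tilde x}^2\big)^{1/2}
\leq\kappa/Q_j
\]
for all $j$, then $I(\Theta;Y)\geq\sum_j\log Q_j-D\log\kappa$.
\end{lemma}
\begin{proof}
Let $\delta_j\in(-\pi,\pi]$ be congruent to $\Theta_j-\ip{\omega_j}{\tilde x}$. It is
also congruent to $\ip{\omega_j}{x-\tilde x}-e_j$, and is no larger in absolute
value. Hence $\EE\,\delta_j^2\leq\kappa^2/Q_j^2$. The Gaussian bound on entropy gives
\[
h(\Theta_j|Y)\leq h(\delta_j)\leq\log\big(\sqrt{2\pi e}\,\kappa/Q_j\big)
\leq\log(2\pi\kappa/Q_j).
\]
It remains to use $I(\Theta;Y)\geq D\log2\pi-\sum_jh(\Theta_j|Y)$.
\end{proof}

%
%
\begin{thebibliography}{99}

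\bibitem{ALP}
J. F. Adams, P. D. Lax, R. S. Phillips, ``On matrices whose real linear
combinations are nonsingular'', {\em Proc. Amer. Math. Soc.}, vol. 16, 1965.

\bibitem{BO}
J.-C. Belfiore, F. Oggier, ``An error probability approach to MIMO wiretap
channels'', {\em IEEE Trans. on Communications}, vol. 61, 2013.

\bibitem{Elia}
P. Elia, K. R. Kumar, S. A. Pawar, P. V. Kumar, H.-F. Lu, ``Explicit space-time
codes achieving the diversity-multiplexing gain tradeoff'', {\em IEEE Trans. on
Information Theory}, vol. 52, 2006.

\bibitem{ES}
T. Etzion, N. Silberstein, ``Error-correcting codes in projective spaces via
rank-metric codes and Ferrers diagrams'', {\em IEEE Trans. on Information Theory},
vol. 55, 2009.

\bibitem{HY}
X. He, A. Yener, ``MIMO wiretap channels with arbitrarily varying eavesdropper
channel states'', arXiv:1007.4801, 2010.

\bibitem{Hero}
A. O. Hero, ``Secure space-time communication'', {\em IEEE Trans. on Information
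Theory}, vol. 49, 2003.

\bibitem{KW}
A. Khisti, G. Wornell, ``Secure transmission with multiple antennas II: the MIMOME
wiretap channel'', {\em IEEE Trans. on Information Theory}, vol. 56, 2010.

\bibitem{LS}
T. Liu, S. Shamai, ``A note on the secrecy capacity of the multiple-antenna wiretap
channel'', {\em IEEE Trans. on Information Theory}, vol. 55, 2009.

\bibitem{Liu}
T.-Y. Liu, P. Mukherjee, S. Ulukus, S.-C. Lin, Y.-W. P. Hong, ``Secure degrees of
freedom of MIMO Rayleigh block fading wiretap channels with no CSI anywhere'',
{\em IEEE Trans. on Wireless Communications}, vol. 14, 2015.

\bibitem{LVL}
L. Luzzi, R. Vehkalahti, C. Ling, ``Almost universal codes for MIMO wiretap
channels'', arXiv:1611.01428, 2016.

\bibitem{McN}
R. McNaughton, ``Scheduling with deadlines and loss functions'', {\em Management
Science}, vol. 6, 1959.

\bibitem{OH}
F. Oggier, B. Hassibi, ``The secrecy capacity of the MIMO wiretap channel'',
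arXiv:0710.1920, 2007.

\bibitem{ORBV}
F. Oggier, G. Rekaya, J.-C. Belfiore, E. Viterbo, ``Perfect space-time block
codes'', {\em IEEE Trans. on Information Theory}, vol. 52, 2006.

\bibitem{Shannon}
C. E. Shannon, ``Communication theory of secrecy systems'', {\em Bell Syst. Tech.
J.}, vol. 28, 1949.

\bibitem{SK}
D. Silva, F. R. Kschischang, ``Universal secure network coding via rank-metric
codes'', arXiv:0809.3546, 2008.

\bibitem{VKT}
S. Vatedka, N. Kashyap, A. Thangaraj, ``Secure compute-and-forward in a
bidirectional relay'', arXiv:1206.3392, 2012.

\bibitem{Wyner}
A. D. Wyner, ``The wire-tap channel'', {\em Bell Syst. Tech. J.}, vol. 54, 1975.

\end{thebibliography}
\end{document}
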